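# Polyhedrality of the Controllable Subsets of Linear Positive Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the spectral characterization, stated by Zeinaly, van Schuppen and De Schutter, of when the controllable subset of a linear positive system, or its closure, is a polyhedral cone. As in their work, the system is a discrete-time single-input system with an irreducible system matrix and a controllability matrix of full rank. The proof does not use the Roitman–Rubinstein theorem on nonnegative recursions. Both characterizations follow from one elementary fact, which is proved in full: if a real matrix has spectral radius less than one and no positive eigenvalue, then one of its powers is a convex combination of its lower powers.

*Keywords:* Linear positive systems, Controllability, Polyhedral cones, Nonnegative recursions

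## 1. Introduction

This paper gives a new and self-contained proof of the two polyhedrality theorems of Zeinaly, van Schuppen and De Schutter [1, Theorems 2 and 3]. They concern a pair $(A,b)$ with nonnegative entries, where $A$ is irreducible and the controllability matrix has full rank. We prove both theorems under exactly these assumptions.

Positive systems describe quantities, such as concentrations or traffic flows, that cannot change sign [2]. Since the inputs are nonnegative too, the states that can be reached from rest form a cone. If this cone has finitely many generators, then a linear program decides whether a given target belongs to it. This leads to the question: *for which spectra of $A$ is the cone of reachable states, or its closure, polyhedral?*

Spectral conditions for polyhedrality were derived for systems with nonnegative inputs by Farina and Benvenuti [3, 4], and for irreducible positive systems in [1]. The algebraic problem behind them is to decide when a linear recursion implies one with nonnegative coefficients. It was studied by Roitman and Rubinstein [5], whose criterion was later corrected by Benvenuti and Farina [6]. Closely related polynomial multiples occur in work on the Eneström–Kakeya theorem [7]. They also occur in positive realization, where Taghavian and Sjölund [8] construct them explicitly under arithmetic conditions on the angles of the roots.

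The statements proved here are therefore known, and the contribution is the proof. It draws on three older ideas.

- A real polynomial without positive roots has a nonzero multiple with nonnegative coefficients. This goes back to Poincaré; see [9].
- A sequence converging to an interior point of a polytope eventually enters the polytope. This is a familiar device in positive realization; see [10].
- The roots of a nonnegative recursion are constrained by the equality case of the triangle inequality, as in Perron–Frobenius theory.

The full texts of [3–7] were not available to the present author, so no priority is claimed for individual steps.

Section 2 compares the existing argument with the present one, and Section 3 fixes notation. The closure of the controllable subset is characterized in Theorem 1, and the subset itself in Theorem 2, both in Section 4. The one lemma that they require is proved in Appendix A.

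## 2. Problem Formulation

### 2.1. Classical view

The proof in [1] has four layers. Polyhedrality is first converted into nonnegative solvability of a matrix equation $AM=MX$, using extreme rays and the cyclic normal form of $A$. A lemma from [4] then compares the characteristic polynomials of $A$ and $X$. Next, the criterion [5, Theorem 5] is applied in both directions. Finally, a lemma on rotations of the spectrum translates that criterion into conditions on $A$.

Most of the difficulty lies in the cited criterion. Moreover, [1] quotes it in its original form, to which [6] gives a counterexample. A complete proof along these lines must therefore also draw on the correction.

### 2.2. The approach of this paper

We look for a recursion whose coefficients are nonnegative *and sum to one*. For a stable matrix without positive eigenvalues, such a recursion is easy to find: the zero matrix lies in the relative interior of a polytope spanned by finitely many powers, and the powers converge to zero (Lemma 1).

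A recursion of this kind also holds for the identity matrix. After taking a power and rescaling, it therefore extends to the dominant eigenvalues with no further construction. The outcome is a single matrix identity, equation (5) below, which gives the sufficiency part of both theorems. Necessity follows from compactness and the triangle inequality. None of the four layers above is needed.

## 3. Concepts of Linear Positive Systems

### 3.1. Cones and Positive Matrices

Throughout, a *positive* number is a real number greater than zero. For a set $X\subseteq\mathbb R^n$, $\operatorname{cone}(X)$ is the set of finite nonnegative combinations of its elements. A cone is *polyhedral* if it equals $\operatorname{cone}(X)$ for a finite set $X$. We use two standard facts: polyhedral cones are closed, and the convex hull of a compact subset of $\mathbb R^n$ is compact [11].

The spectral radius and the characteristic polynomial of a square matrix $T$ are denoted by $\rho(T)$ and $p_T$. An eigenvalue of $T$ is *dominant* if its modulus is $\rho(T)$.

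Let $A\in\mathbb R_+^{n\times n}$ be irreducible with degree of cyclicity $h$ (for $n=1$ this means $A>0$). The Perron–Frobenius theorem [12, Chapter 2] gives the following.

- **(P1)** $\rho(A)>0$. The dominant eigenvalues of $A$ are simple, and they are the $h$ roots of $x^h=\rho(A)^h$.
- **(P2)** The spectrum of $A$ is invariant under multiplication by $e^{2\pi\mathrm i/h}$.
- **(P3)** There is a vector $w$ with positive entries such that $w^{\mathrm T}A=\rho(A)w^{\mathrm T}$.

Separating the dominant eigenvalues from the others gives real matrices $S,A_1,A_2$ with
$$
A=S\operatorname{diag}(A_1,A_2)S^{-1},\qquad A_1^h=\rho(A)^hI_h,\qquad \rho(A_2)<\rho(A). \tag{1}
$$
Blocks of size zero are allowed. Such a block has no eigenvalues and satisfies every polynomial identity.

**Definition 1.** A real square matrix $T$ has a *nonnegative recursion* if $g(T)=0$ for some polynomial
$$
g(x)=x^k-\sum_{j=1}^{k}c_jx^{k-j},\qquad k\ge1,\quad c_1,\dots,c_k\ge0. \tag{2}
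$$

### 3.2. Controllable Subsets

Consider the system
$$
x(t+1)=Ax(t)+bu(t),\qquad x(0)=0,\qquad u(t)\ge0,
$$
with $A\in\mathbb R_+^{n\times n}$ and $b\in\mathbb R_+^n$. Its $k$-step, finite and infinite controllable subsets are
$$
\mathrm{Conset}_k=\operatorname{cone}(b,Ab,\dots,A^{k-1}b),\qquad
\mathrm{Conset}_{\mathrm f}=\bigcup_{k\ge1}\mathrm{Conset}_k,\qquad
\mathrm{Conset}_\infty=\overline{\mathrm{Conset}_{\mathrm f}}.
$$

## 4. Characterization of the Controllable Subsets

**Standing assumptions.** The matrix $A\in\mathbb R_+^{n\times n}$ is irreducible with degree of cyclicity $h$, the vector $b$ is nonnegative, and $\operatorname{rank}[\,b\ \ Ab\ \cdots\ A^{n-1}b\,]=n$.

Dividing $A$ by $\rho(A)$ changes neither the cones nor any of the conditions below, so we take $\rho(A)=1$. By (1), the limit
$$
\Pi=\lim_{k\to\infty}A^{kh}=S\operatorname{diag}(I_h,0)S^{-1}
$$
exists. Define
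$$
v_j=\Pi A^jb=\lim_{k\to\infty}A^{kh+j}b,\qquad C_{\lim}=\operatorname{cone}(v_0,\dots,v_{h-1}).
$$
The vectors $v_j$ are the vectors $A_{f,j}b$ of [1], and $A$ permutes them cyclically.

Let $b_2$ consist of the last $n-h$ entries of $S^{-1}b$. The rank assumption is used only through the following fact. For $(T,y)=(A,b)$ or $(T,y)=(A_2,b_2)$, and for every real polynomial $g$,
$$
g(T)y=0\quad\Longrightarrow\quad p_T\text{ divides }g,\ \text{ and hence } g(T)=0. \tag{3}
$$
Indeed, in both cases the vectors $T^iy$ span the whole space. By the Cayley–Hamilton theorem, those with $i<\deg p_T$ form a basis. The remainder of $g$ modulo $p_T$, evaluated at $T$, annihilates $y$, so this remainder is zero.

### 4.1. Polyhedrality of the Infinite Controllable Subset

**Proposition 1.** Under the standing assumptions, $\mathrm{Conset}_\infty=\mathrm{Conset}_{\mathrm f}+C_{\lim}$.

*Proof.* The right-hand side is $\operatorname{cone}(X)$ for $X=\{A^kb:k\ge0\}\cup\{v_0,\dots,v_{h-1}\}$. It lies between $\mathrm{Conset}_{\mathrm f}$ and its closure, so it suffices to show that it is closed.

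The set $X$ consists of $h$ convergent sequences and their limits, so $\operatorname{conv}(X)$ is compact. By (P3), $w^{\mathrm T}x=w^{\mathrm T}b>0$ on $\operatorname{conv}(X)$. Suppose that $t_kx_k\to y$ with $t_k\ge0$ and $x_k\in\operatorname{conv}(X)$. Then $t_k\to w^{\mathrm T}y/w^{\mathrm T}b$, and a subsequence of $(x_k)$ converges in $\operatorname{conv}(X)$. Hence $y\in\operatorname{cone}(X)$. ∎

**Theorem 1** ([1, Theorem 2]). *Under the standing assumptions, the following are equivalent.*

**(a)** *$\mathrm{Conset}_\infty$ is polyhedral.*

**(b)** *$A_2$ has a nonnegative recursion.*

**(c)** *If $A_2$ has a positive eigenvalue $r$, then*

- **(c1)** *$r=\rho(A_2)$;*
- **(c2)** *$\lambda/r$ is a root of unity for every dominant eigenvalue $\lambda$ of $A_2$;*
- **(c3)** *the dominant eigenvalues of $A_2$ are simple;*
- **(c4)** *$\lambda^m$ is not positive for any non-dominant eigenvalue $\lambda$ of $A_2$, where $m$ is the least common multiple of $h$ and the orders of the roots of unity in (c2).*

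*When these conditions hold, there is a $k\ge1$ such that*
$$
\mathrm{Conset}_\infty=\mathrm{Conset}_k+C_{\lim}. \tag{4}
$$

The integer $m$ is written $Mh$ in [1]. Condition (c4) says that no nonzero non-dominant eigenvalue of $A_2$ has a polar angle in $(2\pi/m)\mathbb Z$.

*Proof.* **(a) ⇒ (b).** By Proposition 1, the finitely many generators of $\mathrm{Conset}_\infty$ all lie in $\mathrm{Conset}_k+C_{\lim}$ for some $k$. This proves (4). In particular $A^kb\in\mathrm{Conset}_k+C_{\lim}$, so $g(A)b\in C_{\lim}$ for some $g$ of the form (2). The last $n-h$ entries of $S^{-1}v$ vanish for every $v\in C_{\lim}$. Hence $g(A_2)b_2=0$, and $g(A_2)=0$ by (3).

**(b) ⇒ (c).** Let $g(A_2)=0$ with $g$ as in (2), and let $r>0$ be an eigenvalue of $A_2$. Put
$$
J=\{j:c_j>0\},\qquad q_j=c_jr^{-j},\qquad \varphi(z)=\sum_{j\in J}q_jz^j,
$$
so that $g(x)=x^k\bigl(1-\varphi(r/x)\bigr)$. Since $g(r)=0$, the numbers $q_j$, $j\in J$, sum to one. Thus $\varphi(1)=1$, and $\varphi$ is strictly increasing on $[0,\infty)$. Let $\lambda$ be a nonzero eigenvalue of $A_2$ and put $z=r/\lambda$, so that $\varphi(z)=1$.

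- From $1=|\varphi(z)|\le\varphi(|z|)$ we get $|z|\ge1$. This is (c1).
- If $\lambda$ is dominant, then $1$ is a convex combination, with positive weights, of the unimodular numbers $z^j$. Hence $z^j=1$ for all $j\in J$, which gives (c2).
- For such $\lambda$ we have $z\varphi'(z)=\sum_{j\in J}jq_j>0$, so $\lambda$ is a simple root of $g$. Since $p_{A_2}$ divides $g$ by (3), this gives (c3).
- By (P2), $re^{2\pi\mathrm i/h}$ is a dominant eigenvalue of $A_2$. The second item therefore shows that $m$ divides every $j\in J$. If $\lambda^m>0$, it follows that $\varphi(|z|)=\varphi(z)=1$. Hence $|z|=1$ and $\lambda$ is dominant. This is (c4).

**(c) ⇒ (a).** If $A_2$ has a positive eigenvalue, take $r$ and $m$ from (c). Otherwise take $r=1$ and $m=h$. In both cases $0<r\le1$, $h$ divides $m$, and $A_2$ is similar to a real matrix $\operatorname{diag}(D,E)$ such that
$$
D^m=r^mI,\qquad \rho(E)<r,\qquad E^m\text{ has no positive eigenvalue}.
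$$
In the first case, $D$ is the dominant part of $A_2$, and these properties follow from (c1)–(c4). In the second case, $D$ is empty and $E=A_2$. Here an eigenvalue $\lambda$ with $\lambda^h>0$ would, by (P2), make $|\lambda|$ a positive eigenvalue of $A_2$.

Lemma 1 of Appendix A, applied to $T=(E/r)^m$, gives
$$
T^N=\sum_{i=0}^{N-1}\gamma_iT^i,\qquad \gamma_i\ge0,\qquad \sum_{i=0}^{N-1}\gamma_i=1.
$$
The matrix $(D/r)^m=I$ satisfies the same relation, and therefore so does $(A_2/r)^m$. Put $\alpha_i=\gamma_ir^{m(N-i)}$ and $\beta=1-\sum_i\alpha_i$. Then $\beta\ge0$ because $r\le1$, and
$$
A^{mN}=\sum_{i=0}^{N-1}\alpha_iA^{mi}+\beta\,\Pi. \tag{5}
$$
Indeed, on the block $A_2$ this is the relation just obtained. On the block $A_1$ it is the definition of $\beta$, since $A_1^m=I$.

Applying (5) to $b$ shows that the polyhedral cone $C=\mathrm{Conset}_{mN}+C_{\lim}$ contains $A^{mN}b$, so $AC\subseteq C$. As $C$ is closed and contains $b$, it contains $\mathrm{Conset}_\infty$. The reverse inclusion holds by Proposition 1. ∎

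**Remark 1.** An arbitrary nonnegative recursion for $A_2$ would not suffice in the last step. For example,
$$
A=\begin{bmatrix}0&1\\ 1/2&1/2\end{bmatrix}
$$
has $A_2=-\tfrac12$, which satisfies $A_2^2=\tfrac32A_2+1$. The corresponding identity for $A$ is $A^2=\tfrac32A+I-\tfrac32\Pi$, whose last coefficient is negative. The sign of this coefficient is not checked in [1]. In (5) it is guaranteed by $\sum_i\gamma_i=1$.

**Example 1.** Let $n=3$, and let $A$ have the spectrum $\{1,0.9,-0.8\}$ of [1, Example 2]. Then $r=0.9$, $m=1$ and $T=-\tfrac89$, so that $T^2=\tfrac89+\tfrac19T$. Identity (5) becomes
$$
A^2=0.72\,I+0.1\,A+0.18\,\Pi .
$$
Hence $\mathrm{Conset}_\infty=\operatorname{cone}(b,Ab,\Pi b)$.

### 4.2. Polyhedrality of the Finite Controllable Subset

The second characterization is the case $r=1$ of the same construction.

**Theorem 2** ([1, Theorem 3]). *Under the standing assumptions, the following are equivalent.*

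**(a)** *$\mathrm{Conset}_{\mathrm f}$ is polyhedral.*

**(b)** *$A$ has a nonnegative recursion.*

**(c)** *$A$ has no positive eigenvalue other than $\rho(A)$.*

*When these conditions hold, $\mathrm{Conset}_{\mathrm f}=\mathrm{Conset}_k$ for some $k\ge1$.*

*Proof.* **(a) ⇒ (b).** The finitely many generators of $\mathrm{Conset}_{\mathrm f}$ lie in a common $\mathrm{Conset}_k$, so $\mathrm{Conset}_{\mathrm f}=\mathrm{Conset}_k$. In particular $A^kb\in\mathrm{Conset}_k$. Thus $g(A)b=0$ for some $g$ of the form (2), and $g(A)=0$ by (3).

**(b) ⇒ (c).** On $(0,\infty)$, the function $g(x)/x^k=1-\sum_jc_jx^{-j}$ is either identically one or strictly increasing. Hence $g$ has at most one positive root.

**(c) ⇒ (a).** The matrix $A_2$ has no positive eigenvalue, so (5) holds with $r=1$, $m=h$ and $\beta=0$. Hence $\mathrm{Conset}_{hN}$ is $A$-invariant and equals $\mathrm{Conset}_{\mathrm f}$. ∎

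## 5. Conclusion

For single-input positive systems with an irreducible system matrix and a controllability matrix of full rank, both polyhedrality theorems of [1] have been proved from the Perron–Frobenius theorem, basic linear algebra and elementary convexity. One identity, (5), supplies the generators in both cases. It contains the limit term $\beta\Pi$ with $\beta>0$ exactly when $A$ has a second positive eigenvalue, and this term accounts for the difference between the two theorems.

## Appendix A. Convex Combinations of Matrix Powers

**Lemma 1.** *Let $T$ be a real square matrix with $\rho(T)<1$ and no positive eigenvalue. Then, for some $N\ge1$, the power $T^N$ is a convex combination of $I,T,\dots,T^{N-1}$.*

Zero and repeated eigenvalues are allowed. In polynomial form, the statement is a special case of the criterion of [5, 6]. The proof below does not use that criterion.

*Proof.* Every eigenvalue $\lambda$ of $T$ has a power $\lambda^k$, $k\ge1$, with $\operatorname{Re}\lambda^k\le0$. For $\lambda=0$ take $k=1$. Otherwise $\theta=|\arg\lambda|$ lies in $(0,\pi]$, and the least $k$ with $k\theta\ge\pi/2$ satisfies $k\theta\le\pi$. The polynomial
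$$
x^{2k}-2\operatorname{Re}(\lambda^k)\,x^k+|\lambda|^{2k}
$$
then vanishes at $\lambda$ and has nonnegative coefficients. Let $P$ be the product of these polynomials over all eigenvalues, counted with multiplicity. Then $p_T$ divides $P$, so $P(T)=0$.

Let $s$ and $d$ be the lowest and highest degrees occurring in $P$. The polynomial $(1+x+\dots+x^d)P(x)$ has positive coefficients in the degrees $s,\dots,2d$ and no other terms. Dividing it by its value at $1$ gives
$$
\sum_{i=s}^{2d}a_iT^i=0,\qquad a_i>0,\qquad \sum_{i=s}^{2d}a_i=1. \tag{A.1}
$$

By (A.1), the space $V=\operatorname{span}(T^s,\dots,T^{2d})$ is invariant under multiplication by $T$. It therefore contains $T^N$ for all $N\ge s$. Since $T^N\to0$, taking coordinates in a basis of $V$ chosen from $T^s,\dots,T^{2d}$ gives
$$
T^N=\sum_{i=s}^{2d}\varepsilon_{N,i}T^i,\qquad \varepsilon_{N,i}\to0\quad(N\to\infty).
$$
Put $\delta_N=\sum_i\varepsilon_{N,i}$ and add $1-\delta_N$ times the relation (A.1):
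$$
T^N=\sum_{i=s}^{2d}\bigl(\varepsilon_{N,i}+(1-\delta_N)a_i\bigr)T^i .
$$
These coefficients sum to one and converge to the positive numbers $a_i$. Hence they are all positive for large $N>2d$. ∎
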